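# Constrained kernel interpolation outside the native space: a true bound can destroy convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a Gaussian process conditioned on exact data and on inequality constraints is the constrained interpolant of least norm in its reproducing kernel Hilbert space. We study this estimator as the number $n$ of observations grows. The kernel is fixed, and the continuous target obeys the constraints but need not belong to that space.

For Sobolev kernels, quasi-uniform designs and Hölder targets, the estimator keeps the $L^2$ rate of unconstrained kriging under bounds in any dimension, and under monotonicity in dimension one. In dimension two, monotonicity or convexity can ruin this rate on suitably chosen quasi-uniform designs.

The main results concern bounds and the Gaussian kernel on an interval. At Chebyshev points, unconstrained kriging converges uniformly for every Hölder target. Yet if a nonzero nonnegative target vanishes on an interval, the nonnegative interpolant falls to zero in all but $o(n)$ of the gaps between design points. Next, take a nested design with a positive continuous limit density, and a nonconstant target that meets the bounds on finitely many intervals or points. Then $L^1$ convergence is impossible if the target rests on a bound over an interval, and otherwise requires analyticity in the Runge region. Finally, with two finite bounds, no sequence of designs gives $L^1$ convergence for all smooth targets.

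**Keywords:** constrained interpolation; Gaussian process; maximum a posteriori; native space; Runge phenomenon; potential theory

## 1 Introduction

Let $f$ be a continuous function on a compact set $X\subset\mathbb R^d$, observed without noise on a design $D_n=\{x_1,\dots,x_n\}$ of distinct points. Let $Y$ be a centered Gaussian process with covariance $K$ and reproducing kernel Hilbert space, or *native space*, $H$. Write $I_n$ for the set of functions that agree with $f$ on $D_n$. By the correspondence of Kimeldorf and Wahba [11], the kriging mean $\widehat f_n$ solves
$$\min_{h\in H\cap I_n}\|h\|_H .\tag{Q}$$

Suppose that $f$ is also known to lie in a closed convex set $C$ of bounded, monotone or convex functions. Bay, Grammont and Maatouk [3] defined the posterior mode through finite-dimensional approximations. Under an interior point condition, they identified it with the solution $h_n$ of
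$$\min_{h\in H\cap C\cap I_n}\|h\|_H .\tag{P}$$
We take (P) as the definition of $h_n$ whenever it is feasible, including when some data lie on a bound.

That theorem keeps the data fixed, as do the error bounds of [9]. It does not say whether $h_n$ approaches $f$. If $f\in H$, then $\|h_n\|_H\le\|f\|_H$ and the usual estimates apply; see [17] for results of this kind. But the assumption is strong: for the Gaussian kernel, $H$ contains only entire functions.

Without constraints, much is known outside $H$. Sobolev kernels give optimal rates for rougher targets on quasi-uniform designs [13]; see also [6]. Gaussian interpolation is subject to a Runge phenomenon governed by the distribution of the points [14]. With constraints, the results of [2] indicate no asymptotic effect on prediction when $f$ is drawn from the prior, and the mode has been advocated for targets that are flat or close to a bound [12]. We know of no general convergence theory for (P) with a fixed $f\notin H$.

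One might expect that a true constraint is harmless, and that bounds cure the Runge phenomenon. This paper gives settings where the first expectation holds, and shows that both fail in general.

* For Sobolev kernels, Hölder targets and quasi-uniform designs, bounds and univariate monotonicity preserve the unconstrained rate (Theorem 1). Bivariate monotonicity and convexity need not (Theorem 2).
* For the Gaussian kernel with bounds on an interval, the model used to illustrate [3], convergence on regular nested designs still requires analyticity in the Runge region. It also excludes a plateau on a bound. This holds for nonconstant targets whose contact set has finitely many components (Theorem 3).
* For the same kernel at Chebyshev points, a true bound turns a convergent method into a divergent one (Theorem 4). With two finite bounds, every design sequence fails for some $C^\infty$ target (Theorem 5).

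The failures have a common source: a constraint creates interpolation conditions that are absent from the data. For example, an interior observation on a bound forces a zero derivative, so a plateau doubles the local density of conditions.

The local constructions in Theorem 1 are in the spirit of [4, 8]. The series argument in Theorem 3 is classical for polynomial interpolation [19], and Lemma 2 resembles the estimates for incomplete polynomials [16]. The link between bounded polynomial interpolants and the arcsine density goes back at least to [7]. What allows us to use such tools for the nonlinear problem (P) is that optimality limits the effective degree of $h_n$ (Propositions 1 and 2).

Section 2 treats Sobolev kernels. Section 3 contains the main results, and Section 4 applies them to examples. The letter $c$ denotes positive constants that may change from line to line. The classical polynomial inequalities that we use are in [5].

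## 2 The natural rate for Sobolev kernels

In this section $X=[0,1]^d$ and $H=H^\tau(X)$ with equivalent norms, where $\tau>d/2$. This includes all Matérn kernels. Let $\delta=\max_{x\in X}\operatorname{dist}(x,D_n)$. The design is *$\rho$-quasi-uniform* if its points are at least $\delta/\rho$ apart. For small $\delta$, every $e\in H^\tau(X)$ that vanishes on $D_n$ satisfies [1]
$$\|e\|_{L^2}\le c\,\delta^\tau\|e\|_{H^\tau}.\tag{1}$$

For $s=r+\alpha$, with $r\ge 0$ an integer and $0<\alpha\le1$, put $\mathcal C^s=C^{r,\alpha}$. Let $P_x$ be the Taylor polynomial of $f$ of degree $r$ at $x$.

**Theorem 1.** *Let $0<s<\tau$ and let $D_n$ be $\rho$-quasi-uniform. Suppose that either*

1. *$C=\{a\le h\le b\}$ with $-\infty\le a<b\le\infty$, or*
2. *$d=1$, $\{0,1\}\subset D_n$, and $C$ is the set of nondecreasing functions.*

*If $f\in C\cap\mathcal C^s$ and $\delta\le\delta_0$, then (P) is feasible and*
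$$\|h_n-f\|_{L^2}\le c\,\delta^s\|f\|_{\mathcal C^s}.$$
*The constants depend on $K,s,\rho$. In case 1, $\delta_0$ also depends on $\|f\|_{\mathcal C^s}/(b-a)$.*

*Proof.* Normalize so that $\|f\|_{\mathcal C^s}=1$, and fix an integer $m>\tau$. We shall construct a smooth $g\in C\cap I_n$ with
$$|\partial^\gamma(g-P_x)(x)|\le c\,\delta^{s-|\gamma|},\qquad x\in X,\ |\gamma|\le m.\tag{2}$$

This gives $\|g-f\|_\infty\le c\delta^s$. It also gives $\|g\|_{H^\tau}\le c\delta^{s-\tau}$. For $\tau\ge r+1$, interpolate between $H^{r+1}$ and $H^m$. For $\tau<r+1$, insert
$$|\partial^\gamma g(x)-\partial^\gamma g(x')|\le c\min\big(|x-x'|^\alpha,\ \delta^{\alpha-1}|x-x'|\big),\qquad|\gamma|=r,$$
in the Slobodeckij seminorm. Since $\|h_n\|_H\le\|g\|_H$, the theorem then follows from (1) applied to $h_n-g$.

By quasi-uniformity there is a smooth partition of unity $\phi_i\ge0$ with $\phi_i(x_i)=1$ and $|\partial^\gamma\phi_i|\le c\delta^{-|\gamma|}$, supported in the sets $B_i=X\cap\overline B(x_i,2\delta)$. These sets have bounded overlap.

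*Bounds.* It suffices to find polynomials $g_i$ of bounded degree with $g_i(x_i)=f(x_i)$, and with $a\le g_i\le b$ and $|g_i-f|\le c\delta^s$ on $B_i$. Then $g=\sum\phi_ig_i$ lies in $C\cap I_n$, and Markov's inequality for $g_i-P_x$ gives (2).

If both bounds are infinite, take $g_i=P_{x_i}$. Otherwise suppose, by symmetry, that $a$ is the bound nearer to $f(x_i)$. The upper bound is then automatic for small $\delta$.

* If $s\le1$, take $g_i=f(x_i)$.
* If $s\ge2$, take $g_i=P_{x_i}+c\delta^{s-2}|x-x_i|^2$, which is at least $f$ on $B_i$.
* If $1<s<2$, then $P_{x_i}$ is affine and
$$\min_{x\in B_i}\ \max_{|v|\le c\delta^{s-1}}\big(P_{x_i}(x)+\langle v,x-x_i\rangle\big)\ge\min_{B_i}f\ge a .$$
By the minimax theorem, one vector $v$ works for all $x\in B_i$. Take $g_i=P_{x_i}+\langle v,x-x_i\rangle$.

*Monotonicity.* Order the points, and put $J_i=[x_i,x_{i+1}]$ and $\Delta_i=f(x_{i+1})-f(x_i)$. Let $\beta_i$ be a fixed smooth probability density, rescaled to be supported inside $J_i$. If $s\le1$, take $g(0)=f(0)$ and $g'=\sum\Delta_i\beta_i$.

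If $s>1$, put $\eta=\delta^{s-1}$ and $G=\sum\phi_iP_{x_i}'+c\eta$, with $c$ chosen so that $G\ge f'+\eta$. Let $A_i\ge\eta$ be the mean of $G$ on $J_i$. On $J_i$ and its neighbours, $(G-P'_{x_i})^{(j)}=O(\eta\delta^{-j})$. By equivalence of norms on polynomials, $|G^{(j)}|\le cA_i\delta^{-j}$ there.

Set $\varepsilon_i=1-\Delta_i/(A_i|J_i|)\in[0,1]$, so that $\varepsilon_iA_i\le c\eta$. Let $0\le\chi_i\le1$ be a cutoff at scale $\delta$, equal to $1$ on $J_i$ and supported in $J_i$ and its neighbours. Then $\widetilde G=G\prod_i(1-\varepsilon_i\chi_i)$ satisfies
$$\widetilde G\ge0,\qquad |(G-\widetilde G)^{(j)}|\le c\eta\delta^{-j},\qquad 0\le\Delta_i-\int_{J_i}\widetilde G\le c\eta\delta .$$
Take $g(0)=f(0)$ and $g'=\widetilde G+\sum_i\big(\Delta_i-\int_{J_i}\widetilde G\big)\beta_i$. This function is nondecreasing, interpolates $f$ and satisfies (2). ∎

With infinite bounds, Theorem 1 gives the rate $\delta^s$ for $\widehat f_n$. The next result should be compared with that rate.

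**Theorem 2.** *Let $d=2$, and let $j\ge1$ be an integer with $j-1<s<j<\tau-\frac12$. Let $f(x,t)=\varphi(t)$, where $\varphi\in\mathcal C^s$ and $\varphi^{(j-1)}$ is nowhere differentiable. In each case below there are $\rho$-quasi-uniform designs, with $\rho=\rho(j)$ and $\delta\to0$, for which (P) is feasible and the stated conclusion holds.*

1. *If $C$ is the set of functions nondecreasing in $x$, then $\|h_n-f\|_{L^2}\to\infty$.*
2. *If $C$ is the set of functions nondecreasing in both variables, $j\ge2$ and $\varphi'\ge1$, then $\|h_n-f\|_{L^2}\ge c\delta$.*
3. *If $C$ is the set of convex functions, $j\ge3$ and $\varphi''\ge1$, then $\|h_n-f\|_{L^2}\ge c\delta^2$.*

*Proof.* In this proof $\delta=1/L$, with $L$ a large integer. It will be comparable to the fill distance. Put $A=1/\delta$ in case 1. In cases 2 and 3 put $A=c_0\delta^k$, with $k=1,2$ respectively and $c_0$ small. Thus $A/\delta^s\to\infty$.

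On every interval, the divided differences of order $j$ of $\varphi$ are unbounded above and below. Otherwise $\varphi^{(j-1)}$ would differ from a monotone function by a linear one, and would be differentiable somewhere. By connectedness, they take every real value. So for $0\le\ell<L$ we can choose $t_{\ell,0}<\dots<t_{\ell,j}$ in $[\ell\delta,(\ell+\frac12)\delta]$, as close to $\ell\delta$ as we wish, with
$$\varphi[t_{\ell,0},\dots,t_{\ell,j}]=A\delta^{-j}.$$
The design consists of the points $\big((m+\frac i{j+1})\delta,\ t_{\ell,i}\big)$, for $0\le m,\ell<L$ and $0\le i\le j$. They are at least $\delta/(j+1)$ apart.

Let $P_\ell$ be the Taylor polynomial of $\varphi$ of degree $j-1$ at $\ell\delta$. Let $Q_\ell$ be the polynomial of degree $j$ that interpolates $\varphi$ on the $\ell$-th cluster. As the cluster shrinks, $Q_\ell$ tends to $P_\ell+A\delta^{-j}(t-\ell\delta)^j$. We may therefore assume that $|Q_\ell-P_\ell|\le cA$ within distance $2\delta$ of $\ell\delta$.

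Glue the $Q_\ell$ by a partition of unity at scale $\delta$ whose $\ell$-th element equals $1$ on the $\ell$-th cluster. The resulting function $\psi(t)$ interpolates the data, and $\|\psi\|_{H^\tau}\le cA\delta^{-\tau}$ as in the previous proof. In cases 2 and 3, $\psi^{(k)}\ge1-cA\delta^{-k}\ge0$. Hence $\psi\in C$ in every case, and
$$\|h_n\|_{H^\tau}\le cA\delta^{-\tau}.\tag{3}$$

A monotone or convex function of $x$ that takes the same value at three or more points is constant between them. Thus $h_n(x,t_{\ell,i})=\varphi(t_{\ell,i})$ for all $x\in[\delta,1-\delta]$. For almost every such $x$, the function $e=h_n(x,\cdot)-P_\ell$ lies in $H^\tau(J_\ell)\subset C^j(J_\ell)$, where $J_\ell=[\ell\delta,(\ell+1)\delta]$. The mean value theorem for divided differences gives $\|e^{(j)}\|_\infty\ge A\delta^{-j}$.

The embedding is compact. So, by Ehrling's lemma and scaling, for each $\eta>0$,
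$$\delta A^2\le\eta\,\delta^{2\tau}|h_n(x,\cdot)|^2_{H^\tau(J_\ell)}+c_\eta\|e\|^2_{L^2(J_\ell)} .$$
Sum over $\ell$, integrate over $x$ and use (3):
$$\tfrac12A^2\le c\eta A^2+c_\eta\big(\|h_n-f\|_{L^2}^2+\delta^{2s}\big).$$
Taking $\eta$ small gives $\|h_n-f\|_{L^2}\ge cA$. ∎

## 3 The main result

From now on,
$$X=[-1,1],\qquad K(x,x')=e^{-(x-x')^2/(2\theta^2)},\qquad C=\{a\le h\le b\},$$
with $\theta>0$ fixed and $-\infty<a<b\le\infty$. The target $f\in C$ is continuous, and its *contact set* is
$$Z=\{x\in X: f(x)\in\{a,b\}\}.$$
Let $\sigma_n$ be the uniform probability on $D_n$, and let $d\omega=dx/(\pi\sqrt{1-x^2})$ be the arcsine law. The norm $\|\cdot\|_\infty$ is taken over $X$.

Put $w(z)=e^{-z^2/(2\theta^2)}$. Expanding $e^{xx'/\theta^2}$ shows that $H$ consists of the entire functions $h=wF$, with $F=\sum a_kz^k$ and $a_k$ real, such that
$$\|h\|_H^2=\sum_kk!\,\theta^{2k}a_k^2=\frac1{\pi\theta^2}\int_{\mathbb C}|F(z)|^2e^{-|z|^2/\theta^2}\,dA(z)<\infty.\tag{4}$$

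Problem (P) is always feasible. Take a smooth interpolant that lies strictly between the bounds, except at the points of $D_n\cap Z$, where it has zero slope and nonzero second derivative. Approximate it in $C^2$ by functions $wp$, with $p$ a polynomial, keeping the values and slopes on $D_n$. A close enough approximation lies in $C$.

### 3.1 Approximation of the interpolant by polynomials

For $h\in H\setminus\{0\}$, define the *effective degree* $N=N(h)\ge1$ by
$$N^{N/2}=\|h\|_H/\|h\|_\infty .$$
Lemma 1 in Section 3.3 shows that $h$ is very close to a polynomial of about this degree.

Let $V(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\mathbb C\setminus X$ with pole at infinity. A sequence of entire functions $(e_n)$, indexed by an infinite set of integers, has *asymptotic degree at most $\beta$* if
$$\limsup_n\ \max_{|z|\le r}\Big(\frac1n\log|e_n(z)|-\beta V(z)\Big)\le0\qquad\text{for every }r .$$
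By Lemma 1, $(h_n)$ has this property as soon as
$$\limsup_n N(h_n)/n\le\beta\qquad\text{and}\qquad\|h_n\|_\infty\le e^{o(n)}.\tag{5}$$

Suppose that $h_n$ is not constant. It then meets the bounds at finitely many *touching points* $t_1<\dots<t_m$. We attach to it a polynomial $q$ as follows.

Start from $\prod_i(x-x_i)$, and square the factors with $x_i\in Z$. The product does not change sign at any touching point. We want $q\ge0$ near the points where $h_n=a$, and $q\le0$ near those where $h_n=b$. Choose the overall sign to suit $t_1$. Then move to the right, and insert one *extra root* in $(t_k,t_{k+1})$ whenever the sign near $t_{k+1}$ is wrong.

An extra root is needed only if $(t_k,t_{k+1})$ contains a design point or $h_n(t_k)\ne h_n(t_{k+1})$. Let $M_n\ge n$ be the degree of $q$.

**Proposition 1.** *As $n\to\infty$, $N(h_n)\le(1+o(1))M_n$, uniformly over designs and data for which $h_n$ is not constant.*

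*Proof.* Write $M=M_n$, $N=N(h_n)$, $h_n=wF$ and $q=\pm\prod_{i=1}^M(x-\xi_i)$. Put $S=\max_{|z|\le2}|F|$. By Cauchy's estimates, every divided difference of $F$ at points of $X$ has modulus at most $S$.

Let $p_0$ be the Hermite interpolant of $F$ at $\xi_1,\dots,\xi_M$, and put $p=p_0+Sq$. Then
$$p(x)-F(x)=q(x)\,\big(S\mp F[\xi_1,\dots,\xi_M,x]\big),$$
and the last factor is nonnegative on $X$. So $wp-h_n$ vanishes on $D_n$, and near each touching point it does not push towards the bound that is touched. Hence $h_n+t(wp-h_n)\in C\cap I_n$ for small $t>0$. Optimality gives $\langle h_n,wp-h_n\rangle_H\ge0$, and therefore $\|h_n\|_H\le\|wp\|_H$.

By Newton's formula, the moduli of the coefficients of $p$ sum to at most $2^{M+1}S$. Thus (4) gives $\|wp\|_H\le Se^{cM}M^{M/2}$.

We may assume that $N\ge M$. Lemma 1 then gives $S\le e^{cN}\|h_n\|_\infty$, whence
$$N\log M\le N\log N\le M\log M+c(M+N).$$
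This proves the claim. ∎

**Proposition 2.** *Suppose that, along a subsequence, $\sigma_n\to\sigma$ weakly and $h_n\to f$ in $L^1(X)$. If $b=\infty$, suppose also that $\sigma(\{-1,1\})=0$. Then this subsequence has asymptotic degree at most $1+\sigma(Z)$.*

*Proof.* Constant terms of the sequence are bounded and can be ignored. Put $L=\max(n,N(h_n))$. Lemma 1 gives polynomials $p_n$ of degree at most $2L$ with $\|h_n-p_n\|_{C^1(X)}\le2e^{-L}\|h_n\|_\infty$. Nikolskii's inequality $\|p_n\|_\infty\le cL^2\|p_n\|_{L^1}$ then yields
$$\|h_n\|_\infty\le cL^2,\qquad\|h_n-p_n\|_{C^1(X)}\to0.\tag{6}$$

For a polynomial $p$ of degree $k$, Bernstein's $L^1$ inequality applied to $p(\cos\vartheta)\sin^2\vartheta$ gives
$$\int_X(1-x^2)|p'|\le(k+4)\|p\|_{L^1}.$$
Apply this to $p_n-P$, where $P$ is a fixed polynomial arbitrarily close to $f$. We obtain
$$\int_X(1-x^2)|h_n'|=o(L).\tag{7}$$
If $b<\infty$, the $p_n$ are uniformly bounded, so $|p_n'|\le cL/\sqrt{1-x^2}$. In that case (7) improves to $\int_X|h_n'|=o(L)$.

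Fix a small $\eta>0$. Let $Z_\eta$ be the closed set where $f$ is within $\eta$ of a bound. If $b=\infty$, add to it the points with $|x|\ge1-\eta$.

The squared factors of $q$, together with the extra roots whose interval contains a point of $D_n\cap Z_\eta$, number at most $n\sigma_n(Z_\eta)$. On the interval of any other extra root, $h_n$ has variation at least $\eta$. If $b<\infty$, there are therefore $o(L)$ such intervals. If $b=\infty$, each contains a design point of $(-1+\eta,1-\eta)$. All but two then lie in $[-1+\eta,1-\eta]$, and (7) gives the same count. Thus
$$M_n\le n\big(1+\sigma_n(Z_\eta)\big)+o(L).$$

Proposition 1 gives $L\le(1+o(1))M_n$, so $\limsup L/n\le1+\sigma(Z_\eta)$. Let $\eta\to0$, and use (5) and (6). ∎

### 3.2 Asymptotic analysis

For a finite positive measure $\nu$ on $X$, put
$$U^\nu(z)=\int\log|z-t|\,d\nu(t),\qquad R_\nu=\Big\{z\in\mathbb C:U^\nu(z)<\max_XU^\nu\Big\}.$$
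The open set $R_\nu$ is the *Runge region* of $\nu$. Recall that $U^\omega=V-\log2$, and that $\int U^\sigma d\sigma<-\log2$ for every probability $\sigma\ne\omega$ on $X$.

We use the following standard facts ([10, Theorem 4.1.9], [15]). Let $(e_n)$ have asymptotic degree at most $\beta$. Every subsequence of $\frac1n\log|e_n|$ has a further subsequence that tends either to $u\equiv-\infty$ locally uniformly, or to a subharmonic function $u$ in $L^1_{\rm loc}$. We call $u$ a *limit potential*. It has these properties.

* **(F1)** We have $u\le\beta V$, and $\limsup\max_Q\frac1n\log|e_n|\le\max_Qu$ for every compact $Q$.
* **(F2)** If $u\not\equiv-\infty$, the zero counting measures of the $e_n$, divided by $n$, converge vaguely to $\mu=\Delta u/2\pi$. Moreover $\mu(\mathbb C)\le\beta$, and $u(z)=\text{const}+\int\log\frac{|z-t|}{1+|t|}\,d\mu(t)$.
* **(F3)** If $\liminf\max_Q|e_n|>0$ for every closed disc $Q$ centered at $x_0$, then $u(x_0)\ge0$. This follows from (F1) and upper semicontinuity.

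**Theorem 3 (nested designs).** *Let $D_n$ consist of the first $n$ terms of a sequence of distinct points. Suppose that $\sigma_n\to\sigma$, where $\sigma$ has a density that is continuous and positive on $(-1,1)$. Let $f$ be nonconstant, and let $Z$ have finitely many connected components. If $h_n\to f$ in $L^1(X)$, then*

1. *$Z$ is finite, so $f$ has no plateau on a bound;*
2. *$f$ agrees on $X\cap R_\sigma$ with a function holomorphic in $R_\sigma$.*

*Proof.* Put $\nu=\sigma+\sigma|_Z$ and $\beta=\nu(X)=1+\sigma(Z)$. By Proposition 2, the differences $e_n=h_{n+1}-h_n$ have asymptotic degree at most $\beta$.

The function $e_n$ vanishes on $D_n$. At the points of $D_n\cap Z\cap(-1,1)$ it vanishes at least twice, because both interpolants have an extremum there. Hence every limit potential $u\not\equiv-\infty$ has $\mu\ge\nu$. Since $\mu(\mathbb C)\le\beta$, it follows that $\mu=\nu$ and $u=U^\nu+\text{const}$. As $u\le0$ on $X$,
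$$u\le U^\nu-\max_XU^\nu .$$

This bound does not depend on the subsequence. By (F1), $e_n$ decays geometrically on compact subsets of $R_\nu$. So $h_n$ converges there to a holomorphic function, which equals $f$ on $X\cap R_\nu$.

Suppose that $Z$ has a component of positive length. As $f$ is nonconstant, this component has an endpoint $x_0\in(-1,1)$, which by reflection we take to be its right endpoint. Let $\lambda(t)$ be the density of $\nu$ at $x_0+t$. It has limits $2\lambda_0$ at $0^-$ and $\lambda_0$ at $0^+$, for some $\lambda_0>0$. As $\varepsilon\downarrow0$,
$$
\begin{aligned}
U^\nu(x_0+\varepsilon)-U^\nu(x_0)&=\int\log\Big|1-\frac\varepsilon t\Big|\,\lambda(t)\,dt\\
&=-\varepsilon\int_{|t|>2\varepsilon}\frac{\lambda(t)}t\,dt+O(\varepsilon)
=(\lambda_0+o(1))\,\varepsilon\log\frac1\varepsilon .
\end{aligned}
$$
Therefore $x_0\in R_\nu$, and $f$ is analytic near $x_0$. Being constant just to the left of $x_0$, it is constant just to the right, a contradiction. Thus $Z$ is finite and $\nu=\sigma$. ∎

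The arcsine law has an empty Runge region, and Chebyshev points are the standard remedy for the Runge phenomenon. For them, the failure is caused by the constraint alone.

**Theorem 4 (a true bound destroys convergence).** *Let $f$ be nonconstant and equal to one of the bounds on an interval of positive length.*

1. *For any designs with $\sigma_n\to\omega$, nested or not,*
$$\liminf_n\|h_n-f\|_{L^1}>0 .$$
2. *Let $x_1<\dots<x_n$ be the zeros of the Chebyshev polynomial $T_n$, and let $b=\infty$. Then all but $o(n)$ of the intervals $[x_i,x_{i+1}]$ contain a point where $h_n=a$.*

*In contrast, at these Chebyshev points $\|\widehat f_n-f\|_\infty=O(n^{-s}\log n)$ for every $s>0$ and every $f\in\mathcal C^s$.*

*Proof.* By Lemma 2, no subsequence of $(h_n)$ has asymptotic degree at most $\beta$ for any $\beta<2$. If a subsequence converged to $f$ in $L^1$, Proposition 2 would give $\beta=1+\omega(Z)$. This is less than $2$, because $Z$ is a proper closed subset of $X$. Part 1 follows.

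For part 2, suppose that along a subsequence at most $(1-\varepsilon)n$ of the intervals contain a touching point. Assign each squared factor of $q$ to its own design point. Assign each extra root in $(t_k,t_{k+1})$ to the last design point in that interval, which exists because $b=\infty$.

This assignment is injective. If $x_i$ is assigned and $i<n$, then $[x_i,x_{i+1}]$ contains a touching point. Hence $M_n\le(2-\varepsilon)n+1$, and Proposition 1 gives $N(h_n)\le(2-\varepsilon/2)n$ for large $n$.

It remains to bound $\|h_n\|_\infty$. By Lemma 1, there is a polynomial $P$ of degree less than $2n$ with
$$0\le h_n-a\le P\le h_n-a+2e^{-n}\|h_n\|_\infty\qquad\text{on }X .$$
Since $P\ge0$, its Chebyshev coefficients are at most $2\int P\,d\omega$ in modulus. Gauss–Chebyshev quadrature is exact for $P$. Therefore
$$\|h_n-a\|_\infty\le4n\int P\,d\omega=4\sum_iP(x_i)\le4n\big(\|f-a\|_\infty+2e^{-n}\|h_n\|_\infty\big),$$
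so $\|h_n\|_\infty=O(n)$. By (5), the subsequence has asymptotic degree at most $2-\varepsilon/2$, which contradicts Lemma 2.

For the last assertion, let $p$ be the polynomial of degree less than $n$ that interpolates $f/w$. Then $\widehat f_n$ is the kriging interpolant of $wp$. Write $p=p_1+p_2$, where $p_1$ is the best uniform approximation of $f/w$ of degree at most $n/2$. Jackson's theorem gives $\|f/w-p_1\|_\infty=O(n^{-s})$. The logarithmic Lebesgue constant of the Chebyshev points gives $\|p_2\|_\infty=O(n^{-s}\log n)$. Apply Lemma 3 to $p_1$ and to $p_2$. ∎

**Theorem 5 (no design is consistent).** *Let $b<\infty$. For every sequence of designs whose sizes tend to infinity, there is $f\in C\cap C^\infty(X)$ such that $h_n$ does not converge to $f$ in $L^1(X)$.*

*Proof.* Pass to a subsequence with $\sigma_n\to\sigma$. If $\sigma=\omega$, the proof of Theorem 4, part 1, applies along it to any smooth nonconstant $f\in C$ with a plateau on a bound.

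Otherwise the open set $\{U^\sigma<-\log2\}$ meets $X$, and so contains a point $x_0\in(-1,1)$ that is not an atom of $\sigma$. Put
$$\kappa(t)=\log|x_0-t|-U^\omega(t).$$
Then $\kappa\le\log4$ on $\mathbb C$, and $\int\kappa\,d\sigma=U^\sigma(x_0)+\log2<0$. Choose a closed interval $B$ centered at $x_0$, so small that
$$\int_{X\setminus B}\kappa\,d\sigma+\sigma(B)\log4<0.\tag{8}$$
Let $f$ be smooth with values in $(a,b)$, equal to a constant $y_0$ outside $B$, and with $f(x_0)\ne y_0$.

Suppose that $h_n\to f$ in $L^1$. By Proposition 2, $(h_n-y_0)$ has asymptotic degree at most $1$. Let $u$ be a limit potential. By (F3), $u(x_0)\ge0$. By (F2), $\mu-\sigma|_{X\setminus B}$ is a positive measure of mass at most $\sigma(B)$. Since $u\le0$ on $X$,
$$0\le u(x_0)-\int u\,d\omega=\int\kappa\,d\mu\le\int_{X\setminus B}\kappa\,d\sigma+\sigma(B)\log4 .$$
This contradicts (8). ∎

The mode and the mean of the constrained posterior differ in general [3]. For targets strictly inside the bounds, however, passing to the mean does not help.

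**Proposition 3.** *Suppose that $a<f<b$ on $X$ and that, for some fixed $A>0$ and all large $n$, the points of $D_n$ are at least $n^{-A}$ apart. Then, for large $n$,*
$$\mathbb E\big(\|Y-h_n\|_\infty\ \big|\ Y\in C\cap I_n\big)\le n^ce^{-n}.$$

*Proof.* Let $P$ be a fixed polynomial close to $f/w$. Put $k_i(x)=(1-(x-x_i)^2/4)^m$ with $m=\lceil n^{2A+1}\rceil$. For large $n$ we have $\sum_ik_i\le2$ on $X$, and the matrix $(k_i(x_j))$ differs from the identity by $o(1)$ in the row-sum norm. So a small correction $g=w(P+\sum\alpha_ik_i)$ lies in $I_n$ and stays at a fixed distance $\eta>0$ from the bounds. By (9) below, $\|g\|_H\le e^{n^c}$.

Let $Y_0$ be $Y$ conditioned to vanish on $D_n$, with native space $H_0\subset H$. For $z\in H_0$ put $\ell(z)=\langle h_n,z\rangle_H$. Optimality gives $\ell(z)\ge0$ whenever $h_n+z\in C$.

Applying this to $g-h_n\pm z$ shows that $|\ell(z)|\le\|g\|_H^2$ when $\|z\|_\infty\le\eta$. Thus $\ell$ extends continuously to the uniform closure of $H_0$, which supports $Y_0$. It remains nonnegative on feasible $z$, as one sees by mixing with $g$.

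By the Cameron–Martin formula, the posterior law of $Y-h_n$ has a density proportional to
$$e^{-\ell(z)}\mathbf 1_C(h_n+z)\le1$$
with respect to the law of $Y_0$. Put $t=\min(1,\|g\|_H^{-2})$. On the uniform ball of radius $t\eta$ around $t(g-h_n)$, this function is at least $e^{-2}$.

The center of the ball has norm at most $1$ in $H$. By the Cameron–Martin and Anderson inequalities, the ball has probability at least $e^{-1/2}\,\mathbb P(\|Y\|_\infty\le t\eta)$. For small $x$, $\mathbb P(\|Y\|_\infty\le x)\ge e^{-c\log^2x}$ [18, Lemma 4.6]. The normalized density is therefore at most $e^{n^c}$.

Finally, $Y_0$ is entire with $n$ zeros in $X$, so the maximum principle gives $\|Y_0\|_\infty\le3^{-n}\max_{|z|=7}|Y_0(z)|$. By Anderson's inequality, this maximum has Gaussian tails uniformly in $n$. The claim follows. ∎

**Comments.** Theorems 3 and 5 and part 1 of Theorem 4 need no separation of the design points. The conclusion in part 2 of Theorem 4 is global: a plateau, however short, forces $h_n$ down to the bound in every subinterval of $X$.

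Data on a bound violate the interior point condition of [3]. That condition does hold when $a<f<b$, and in this case Theorem 3 and Proposition 3 both apply under their assumptions on the design.

### 3.3 Technical lemmas

**Lemma 1.** *For $\varepsilon>0$ and $r\ge1$ there is $L_0$ with the following property. If $h\in H\setminus\{0\}$ and $L\ge\max(L_0,N(h))$, the Taylor polynomial $p$ of $h$ at $0$, of degree $\lfloor(1+\varepsilon)L\rfloor$, satisfies*
$$|h(z)-p(z)|\le e^{-L}\|h\|_\infty,\qquad|h(z)|\le3\|h\|_\infty e^{(1+\varepsilon)LV(z)}\qquad(|z|\le r).$$

*Proof.* By (4), $|h(z)|\le\|h\|_He^{|z|^2/\theta^2}$. Also $\|h\|_H\le L^{L/2}\|h\|_\infty$. If $\sqrt L\ge2r$, Cauchy's estimates on the circle of radius $\sqrt L$ give
$$|h(z)-p(z)|\le2e^{L/\theta^2}r^{(1+\varepsilon)L}L^{-\varepsilon L/2}\|h\|_\infty .$$
This proves the first bound for large $L$. The second follows from the Bernstein–Walsh inequality $|p(z)|\le\|p\|_\infty e^{(\deg p)V(z)}$. ∎

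**Lemma 2.** *Suppose that $\sigma_n\to\omega$, and that $f$ is nonconstant and equal to a bound on an interval of positive length. If $\beta<2$, no subsequence of $(h_n)$ has asymptotic degree at most $\beta$.*

*Proof.* Say the bound is $a$; the other case is the same. A maximal interval $J$ of positive length on which $f=a$ has an endpoint $x_0\in(-1,1)$. By reflection, let it be the left endpoint. Suppose that the conclusion fails, and let $u$ be a limit potential of $(h_n-a)$ along the subsequence.

Every neighbourhood of $x_0$ contains an interval on which $f-a$ is bounded away from zero. That interval contains design points for large $n$. By (F3), $u(x_0)\ge0$.

The design points inside $J$ are double zeros, so $\mu\ge2\omega$ on the interior of $J$. Since $\Delta V=2\pi\omega$, the function $v=u-2V$ is subharmonic on the slit disc
$$\Omega=\{|z-x_0|<r_0\}\setminus(x_0-r_0,x_0],$$
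for small $r_0$. Moreover $v\le-(2-\beta)V$. Thus $v\le0$ everywhere, and $v\le-c$ near an arc of the circle $|z-x_0|=r_0$ away from the real axis. By the two-constants theorem, $v$ is at most $-c$ times the harmonic measure of that arc in $\Omega$.

The map $\zeta=\sqrt{z-x_0}$ sends $\Omega$ onto a half-disc. There the harmonic measure is positive and vanishes on the diameter. By reflection and Hopf's lemma, it is at least $c\operatorname{Re}\zeta$ near $0$.

Also $V(z)\le c|z-x_0|$ near $x_0$. The sub-mean inequality on the circle of radius $r$ around $x_0$ now gives
$$0\le u(x_0)\le c_1r-c_2\sqrt r$$
with $c_1,c_2>0$. This is false for small $r$. ∎

**Lemma 3.** *If $p$ is a polynomial of degree at most $k$, then*
$$\|wp\|_H\le c\,(2\theta)^k\sqrt{k!}\,\|p\|_\infty.\tag{9}$$
*If also $k<n$ and $n$ is large, the kriging interpolant of $wp$ at the zeros of $T_n$ differs from $wp$ on $X$ by at most $c\,(2\theta)^{k-n}\sqrt{k!/n!}\,\|p\|_\infty$.*

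*Proof.* The Bernstein–Walsh inequality gives $|p(z)|\le2^k(1+|z|^2)^{k/2}\|p\|_\infty$. Since
$$\int_0^\infty(1+\theta^2t)^ke^{-t}\,dt\le e^{1/\theta^2}\theta^{2k}k!,$$
the bound (9) follows from (4).

The interpolation error is the orthogonal projection of $wp$ onto the functions that vanish at the design points. So it has the form $wT_nG$, with $G$ entire and $\|wT_nG\|_H\le\|wp\|_H$.

For $|z|\ge\theta\sqrt n/2$, the symmetry of the zeros gives
$$|T_n(z)|\ge2^{n-1}(|z|^2-1)^{n/2}\ge c|2z|^n .$$
This region carries at least half of the integral of $|z|^{2n}e^{-|z|^2/\theta^2}$. On each circle centered at $0$ of radius at least $2$, the mean of $|G|^2$ is at least $\frac34\|G\|_\infty^2$. Hence (4) gives
$$\|wT_nG\|_H\ge c\,(2\theta)^n\sqrt{n!}\,\|G\|_\infty .$$
Combine this with (9) and with $|wT_n|\le1$ on $X$. ∎

## 4 Illustration

*A response with a threshold.* Let $f(x)=e^{-1/x}$ for $x>0$ and $f(x)=0$ otherwise. Use the Gaussian kernel and Chebyshev points. By Theorem 4, the error of unconstrained kriging decays faster than every power of $n$. Once the true constraint $h\ge0$ is imposed, $h_n$ has zeros that tend to $1$. Hence
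$$\liminf_n\|h_n-f\|_\infty\ge f(1)=\|f\|_\infty .$$
In the uniform norm, the constrained mode is asymptotically no better than the zero function. With a Matérn kernel and equispaced points, Theorem 1 gives instead an $L^2$ error $O(n^{-s})$ for every $s<\tau$.

*Runge's function.* Let the $x_i$ be independent and uniform on $X$. Almost surely, $\sigma_n$ tends to the uniform law $\sigma$, and the points of $D_n$ are eventually $n^{-4}$ apart. Here
$$U^\sigma(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]-1,\qquad x\in X,$$
$$U^\sigma(iy)=\tfrac12\log(1+y^2)+y\arctan(1/y)-1,\qquad y>0 .$$
So $R_\sigma$ contains $(-1,1)$ and the segment from $0$ to $i/5$. Take $f(x)=1/(1+25x^2)$ and any bounds with $a<f<b$. By Theorem 3 and Proposition 3, almost surely neither the mode nor the posterior mean converges to $f$ in $L^1$. The same holds for every continuous target strictly inside the bounds that is not analytic on $(-1,1)$.

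*Several variables.* Take the Gaussian kernel $K\otimes K'$ on $[-1,1]\times[-1,1]^{d-1}$, the constraint $h\ge0$, and product designs $D_n\times D_n'$ with a fixed point $z'\in D_n'$. Restriction to the line $x'=z'$ does not increase the native norm. So for the target $f(x)K'(x',z')$, the solution of (P) is $h_n(x)K'(x',z')$. The first example thus carries over to every dimension.

## 5 Conclusion

Outside the native space, the constrained Kimeldorf–Wahba estimator does not automatically inherit the convergence of kriging. For Sobolev kernels, Hölder targets and quasi-uniform designs, it does so under bounds and under univariate monotonicity. For the Gaussian kernel, bounds do not remove the Runge phenomenon, and a plateau on a bound causes divergence even at Chebyshev points.

All these results assume exact interpolation and a fixed kernel. They do not cover a nugget term or an estimated length scale. We have also not treated univariate convexity with Sobolev kernels, and we do not know at what smoothness between the Matérn and Gaussian kernels convergence under bounds is lost.
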